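# How Large Should a Factorial Matched Set Be? Optimal Aliasing Rates with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorial matching estimates the interaction of $M$ treatments from matched sets of $2^M$ units. With continuous doses, these sets only approximate factorial boxes, so lower-order effects leak into each set's interaction contrast. We ask how small this aliasing can be made, and whether $2^M$ is the right set size. We consider $N$ independent units with $d$ continuous covariates, whose covariates and doses have a positive continuous density on a cube. Aliasing is the worst case, taken set by set, over Lipschitz lower-order effects, and the estimator must have variance of order $1/N$. For sets of size at most $m=2+k(2^M-2)$, with $k\ge1$ fixed, the optimal aliasing has exact order $N^{-1/D(m)}$, where $D(m)=d+M-Mk/(m-1)$. It is attained by staircase-shaped sets, which can cover almost the whole sample. Thus, with two treatments, sets of six beat quadruples by a power of $N$, and the best quadruples beat two-stage matching whose first stage ignores one dose. Without a limit on set size, the optimal order is $N^{-1/(d+M-1)}$. Large fixed sizes approach this exponent when $M=2$, but not when $M\ge3$. For $M=3$ we determine the exponent for all sizes $m=N^\gamma$. It is constant for $0<\gamma\le 2/(2d+5)$ and first reaches the unrestricted value at $\gamma=2/(d+2)$.

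## 1 Introduction

### 1.1 Background

A matched study builds its estimand from small comparisons, each meant to be interpretable on its own. For two continuous treatments, Zhu et al. (2025) proposed matched quadruples with the dose patterns low–low, low–high, high–low and high–high. They formed these by matching units into pairs and then matching the pairs, and they defined Neyman-type interaction estimands by scaled double differences.

The size four comes from the $2\times2$ experiment, in which the doses are the corners of a rectangle and a double difference cancels both main effects. Observed continuous doses almost surely contain no exact rectangle. Any set of units must then cancel the main effects through near-coincidences among its doses, and it is no longer clear that a quadruple is the best way to arrange them.

#### 1.1.1 Motivating Example

The example stratum in Table 2 of Zhu et al. (2025) has doses
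$$(0.31,0.30),\quad(0.35,0.82),\quad(0.74,0.23),\quad(0.86,0.71).$$
Suppose every unit has potential outcomes $Y(z_1,z_2)=z_1$, so that the second treatment does nothing. In this stratum, their interaction estimand $\tau_4$ equals
$$\frac{0.12/0.48-0.04/0.52}{0.80-0.33}\approx0.37 .$$
Unbiased estimation does not remove this term, because it is part of the estimand. The authors note the difficulty in their Remark 3 and penalize dose mismatch. We determine how much of it can be removed by any choice of sets and weights.

### 1.2 Our Contributions

All results concern the $M$-way interaction. They use the sampling model, the variance constraint and the set-by-set Lipschitz criterion of Section 3.1.

- **(Study Design)** We introduce staircase matched sets with $2+k(2^M-2)$ units. The contrast in an exact staircase is a convex combination of $k$ ordinary factorial interaction contrasts.

- **(Optimal Rates)** We prove matching upper and lower bounds over all designs with a given maximal set size.
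  - **(Fixed Sizes)** Staircases are rate-optimal for their size, and each longer staircase strictly improves the exponent (Theorem 1).
  - **(Unrestricted Sizes)** We find the optimal rate for arbitrary weights. For $M\ge3$, its exponent is bounded away from those of all fixed sizes (Theorem 2).
  - **(Growing Sizes)** For $M=2$ and $M=3$, we find the exponent for every growing size $m=N^{\gamma+o(1)}$ (Theorem 3).

- **(Application)** For $M=2$, a two-stage procedure whose first stage ignores one dose loses a power of $N$ relative to the best quadruples. This holds for any second stage and any admissible weights (Theorem 4).

## 2 A Brief Review of Existing Results and Their Limitations

Three lines of work bear on the question.

- **Approach 1 (Matching Discrepancies):** For one binary treatment, the effect of covariate dimension on matching bias goes back to Abadie and Imbens (2006). Jin (2026) shows when discrepancies cancel across optimal pairs under a common smooth outcome surface. In experiments, Cytrynbaum (2026) shows that pairs attain minimax excess-variance rates over Hölder classes of order at most one, and Bai, Liu and Tabord-Meehan (2022) study factorial matched tuples. In these settings the treatment levels are discrete, so only covariates need matching.

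- **Approach 2 (Worst-Case Bias):** Kallus (2020) and Armstrong and Kolesár (2021) assess weights by their worst-case bias over a function class, given the observed design. We adopt this type of criterion. Their results do not address interactions of continuous doses or the size of factorial matched sets.

- **Approach 3 (Cycles in Simplicial Complexes):** That closed rectilinear paths cancel additive functions is classical (Diliberto and Straus, 1951). In higher dimensions, our staircases are the stacked cross-polytopal spheres that are extremal in the balanced lower bound theorem (Goff, Klee and Novik, 2011; Klee and Novik, 2016). We use Oba's (2023) extension of its edge inequality to minimal cycles, which builds on Fogelsanger (1988). Newman and Pavelka (2024) derived from the same theorem the constant $M/(2^M-2)$, which also appears below, in a Turán problem for spheres. Dotterrer, Guth and Kahle (2018) found a jump in the size of the smallest mod-2 cycle of a two-dimensional complex. This is the closest precedent for Theorem 3, and Theorem 2 borrows their idea of counting dimensions on a small set of vertices. These works concern exact cycles. A matching problem also requires ruling out approximate cycles with real weights, and packing a random sample with disjoint sets.

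To our knowledge, optimal rates as a function of set size have not been obtained for factorial matching with continuous doses, even for quadruples.

## 3 The Proposed Study Design: Aliasing and Staircase Matching

### 3.1 Matched Designs and Their Aliasing

Fix $M\ge2$ and $d\ge0$. Unit $n$ has covariates $X_n$, doses $Z_n=(Z_{n,1},\dots,Z_{n,M})$ and outcome $Y_n$. Write $U_n=(X_n,Z_n)$. The case $d=0$ describes a stratum in which covariates are matched exactly.

**Condition 1** (Sampling and Overlap). The vectors $U_1,\dots,U_N$ are independent, with a common density $p$ that is continuous and strictly positive on $[0,1]^{d+M}$.

Let $\psi(z)=z_1\cdots z_M$. Let $\mathcal F$ be the class of lower-order surfaces
$$f(x,z)=\sum_{j=1}^M f_j(x,z_{-j}),$$
where $z_{-j}$ omits the $j$th dose and each $f_j$ is 1-Lipschitz in the supremum norm. For $M=2$, these are sums of two main effects, each of which may be modified by covariates.

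A *design* consists of disjoint matched sets $S_1,\dots,S_I$ and real weights $w_n$, which vanish outside these sets. Both may depend on $U_1,\dots,U_N$. The estimator is $\hat\tau=\sum_n w_nY_n$. The design is *$(m,V)$-admissible* if
$$|S_i|\le m,\qquad \sum_{n\in S_i}w_n=0,\qquad \sum_nw_n\psi(Z_n)=1,\qquad \sum_nw_n^2\le \frac VN. \tag{1}$$
The third requirement makes $\hat\tau$ respond correctly to a unit interaction. The fourth gives variance $O(1/N)$ under independent errors of bounded variance. The *aliasing* of the design is
$$\mathcal A=\sum_{i=1}^I\ \sup_{f\in\mathcal F}\Big|\sum_{n\in S_i}w_nf(U_n)\Big|. \tag{2}$$
Let $\mathcal A_N^*(m)$ be its infimum over $(m,V)$-admissible designs, with $\inf\emptyset=\infty$. Taking $m=N$ allows a single set, and hence weighting with no matching structure.

**Proposition 1.** *Fix a design satisfying (1).*

*(a) Suppose the conditional mean of $Y_n$ is $\theta\psi(Z_n)+f^{(i)}(U_n)$ for $n\in S_i$, with arbitrary $f^{(i)}\in\mathcal F$. The largest possible absolute conditional bias of $\hat\tau$ for $\theta$ is $\mathcal A$.*

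*(b) Let $d=0$. Suppose the potential outcomes $Y_n(\cdot)$ are fixed, and the doses, with their weights, are uniformly permuted within each set. Then $\hat\tau$ is unbiased for*
$$\tau=\sum_i\sum_{n\in S_i}w_n\bar Y_i(Z_n),\qquad \bar Y_i=|S_i|^{-1}\sum_{n\in S_i}Y_n(\cdot).$$
*Over all populations with $Y_n(\cdot)-\theta\psi\in\mathcal F$ for every $n$, the supremum of $|\tau-\theta|$ is $\mathcal A$.*

The interaction estimands of Zhu et al. (2025) have the form of $\tau$. Part (b) explains why the supremum in (2) is taken separately in each set: a model-free finite population provides no common surface across sets. All proofs are in the Appendix.

### 3.2 Staircase Matched Sets

For $k\ge1$, let $C_s=\{s-1,s\}^M$ for $s=1,\dots,k$. These cubes meet corner to corner. Removing the shared corners leaves the *staircase*
$$P_k=\bigcup_{s=1}^kC_s\ \setminus\ \{(s,\dots,s):1\le s\le k-1\},\qquad |P_k|=m_k:=2+k(2^M-2).$$
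Let $\Delta_s$ be the usual factorial contrast on $C_s$, which gives $a\in C_s$ the sign $(-1)^{\#\{j:\,a_j=s-1\}}$. Set
$$\chi=\sum_{s=1}^k(-1)^{(M-1)(s-1)}\Delta_s .$$
The two contributions at each shared corner cancel. Thus $\chi$ is supported on $P_k$, takes the values $\pm1$ there, and sums to zero along every coordinate line.

Assign a dose $\ell_{j,s}$ to level $s$ of treatment $j$, and write $\ell_a=(\ell_{1,a_1},\dots,\ell_{M,a_M})$. Call these doses *oriented* if
$$G_s:=(-1)^{(M-1)(s-1)}\prod_{j=1}^M(\ell_{j,s}-\ell_{j,s-1})>0\qquad(s=1,\dots,k).$$
For oriented doses and any function $y$,
$$\frac{\sum_a\chi_a\,y(\ell_a)}{\sum_a\chi_a\,\psi(\ell_a)}=\sum_{s=1}^k\frac{G_s}{G_1+\dots+G_k}\cdot\frac{\sum_a\Delta_s(a)\,y(\ell_a)}{\prod_j(\ell_{j,s}-\ell_{j,s-1})}. \tag{3}$$
The right side is a convex combination of ordinary interaction contrasts on $k$ boxes. Table 1 gives an example.

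**Table 1.** An oriented staircase with $M=2$ and $k=2$. The omitted corner is $(0.5,0.8)$.

| Unit | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $Z_1$ | 0.1 | 0.1 | 0.5 | 0.5 | 0.9 | 0.9 |
| $Z_2$ | 0.4 | 0.8 | 0.4 | 0.2 | 0.8 | 0.2 |
| $\chi$ | $+$ | $-$ | $-$ | $+$ | $+$ | $-$ |

A *staircase design* uses sets whose doses are close to an oriented staircase and whose covariates are close to one another. In set $i$, the weights are $\chi_a$ divided by $I$ times the observed value of $\sum_a\chi_a\psi$.

## 4 Optimal Aliasing Rates

We write $A_N\lesssim_P a_N$ if, for every $\alpha>0$, there is a constant $C$ with $\limsup_N P(A_N>Ca_N)\le\alpha$. The relation $\gtrsim_P$ is defined analogously, and $\asymp_P$ means that both hold. Throughout, $V$ is fixed. Lower bounds hold for every $V$. Upper bounds require $V\ge V_0$, where $V_0$ depends only on $d$, $M$ and $p$.

### 4.1 Matched Sets of Fixed Size

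Define
$$c_M=\frac{2^M-2}{M},\qquad D(m)=d+M-\frac{m-2}{c_M(m-1)} .$$
Then $D$ is strictly decreasing, and $D(m_k)=d+M-Mk/(m_k-1)$.

**Theorem 1.** *Assume Condition 1.*

*(a) For every fixed $m\ge2$, we have $\mathcal A_N^*(m)\gtrsim_P N^{-1/D(m)}$.*

*(b) For every fixed $k\ge1$ and $V\ge V_0$,*
$$\mathcal A_N^*(m_k)\asymp_P N^{-1/D(m_k)} .$$

*(c) For every $\eta>0$ there is a constant $V_\eta$ with the following property. For each fixed $k$, with probability tending to one, some $(m_k,V_\eta)$-admissible staircase design retains at least $(1-\eta)N$ units and has aliasing $O(N^{-1/D(m_k)})$. For a Lipschitz surface $y(x,z)$, each of its set-level contrasts $I\sum_{n\in S_i}w_ny(U_n)$ is within $O(N^{-1/D(m_k)})$ of a convex combination (3) at a single covariate value.*

For two treatments, the sizes $m_k$ are the even numbers $m\ge4$, and
$$D(m)=d+\frac{m}{m-1}.$$
Hence no fixed size is rate-optimal. Intuitively, two more units bring two more dose levels that can be chosen freely, and this freedom outweighs the additional matching constraints.

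**Remark 1.** The lower bound in (a) does not depend on letting the surface vary between sets. It remains true when (2) is replaced by the smaller quantity $\sup_{f\in\mathcal F}\sum_i|\sum_{n\in S_i}w_nf(U_n)|$. See Appendix B.

### 4.2 Matched Sets of Growing Size

**Theorem 2.** *Assume Condition 1 and $V\ge V_0$. Then*
$$\mathcal A_N^*(N)\asymp_P N^{-1/(d+M-1)} .$$
*Moreover, there is a constant $m_0$, depending only on $M$, such that for every sequence $m=m(N)$ with $m_0\le m\le N$,*
$$\mathcal A_N^*(m)\lesssim_P \big(Nm^{1/(M-1)}\big)^{-1/(d+M)}+N^{-1/(d+M-1)}. \tag{4}$$

As $m\to\infty$, $D(m)$ decreases to $d+M-1/c_M$. For $M=2$, this limit is the unrestricted value $d+M-1$. For $M\ge3$ it is at least $d+M-\tfrac12$, so every fixed size loses a power of $N$ that does not vanish as the size increases. The next theorem shows how large the sets must be to recover this loss when $M=3$.

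**Theorem 3.** *Assume Condition 1 and $V\ge V_0$. Let $m=m(N)\le N$ satisfy $m\to\infty$ and $\log m/\log N\to\gamma\in[0,1]$. Then $-\log\mathcal A_N^*(m)/\log N$ converges in probability. For $M=2$ the limit is $1/(d+1)$. For $M=3$ it is*
$$\rho(\gamma)=\begin{cases}\dfrac{2}{2d+5}, & 0\le\gamma\le\dfrac{2}{2d+5},\\[2mm] \dfrac{2+\gamma}{2d+6}, & \dfrac{2}{2d+5}\le\gamma\le\dfrac{2}{d+2},\\[2mm] \dfrac1{d+2}, & \dfrac2{d+2}\le\gamma\le1.\end{cases}$$

For example, take three treatments and $d=0$. The exponent is $3/18\cdot(7/3)=7/18$ for sets of eight and $13/33$ for sets of fourteen. It tends to $2/5$ as the size grows, and stays at $2/5$ up to size $N^{2/5}$. It reaches $1/2$ only at size $N^{1-o(1)}$.

## 5 Application: Two-Stage Matching into Quadruples

Let $M=2$. Call a design *two-stage* if units are first paired by a rule that uses only $(X_n,Z_{n,1})_{n\le N}$, and each final set is contained in the union of two pairs. The second stage may use all doses and covariates, and either stage may discard units. The procedure of Zhu et al. (2025) has this form for either ordering of the treatments. Its first stage favors pairs that are far apart in the first dose.

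**Theorem 4.** *Assume Condition 1 and $M=2$, and fix a first-stage rule. The infimum of $\mathcal A$ over the resulting $(4,V)$-admissible two-stage designs is $\gtrsim_P N^{-1/(d+2)}$. If all but $o_P(N)$ first-stage pairs differ in the first dose by more than $N^{-1/(d+3)}$, it is $\gtrsim_P N^{-1/(d+3)}$.*

The bounds hold for each ordering of the treatments, and therefore also for the better of the two.

**Table 2.** Aliasing for two continuous treatments.

| Design | Aliasing | Case $d=0$ |
|---|---|---|
| Two-stage, separated first-stage pairs | at least $N^{-1/(d+3)}$ | at least $N^{-1/3}$ |
| Any two-stage design | at least $N^{-1/(d+2)}$ | at least $N^{-1/2}$ |
| Best quadruples | $N^{-1/(d+4/3)}$ | $N^{-3/4}$ |
| Best sets of six | $N^{-1/(d+6/5)}$ | $N^{-5/6}$ |
| Best unrestricted weights | $N^{-1/(d+1)}$ | $N^{-1}$ |

When $d=0$, jointly chosen quadruples make aliasing negligible relative to a root-$N$ standard error, and two-stage quadruples cannot. When $d\ge1$ or $M\ge3$, Theorem 2 shows that no admissible design makes it negligible.

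## 6 Discussion

With continuous doses, the size of a factorial matched set determines the rate at which its interaction contrast can be separated from lower-order effects. For two treatments, every two additional units improve the exponent. For three, bounded sets meet a barrier that only polynomially large sets can cross.

These conclusions concern the worst case over Lipschitz surfaces. If all sets share one surface, their errors may cancel in the pooled estimator, and $\mathcal A_N^*(N)$ is the relevant benchmark. Further smoothness may also permit faster rates. Our upper bounds are existence results, and we have not optimized constants or computation. For $M\ge4$ and growing $m$, we do not know whether the better of Theorem 1(b) and (4) gives the correct exponent.

## Appendix: Proofs

Constants $c,C>0$ may change between occurrences and never depend on $N$. Let $p_{\min}$ and $p_{\max}$ be the extreme values of $p$.

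### A. Proposition 1 and a general lower bound

**Proof of Proposition 1.** In (a), the bias is $\sum_i\sum_{n\in S_i}w_nf^{(i)}(U_n)$. Since $\mathcal F=-\mathcal F$, the supremum of its absolute value is $\mathcal A$. In (b), each dose is received by a uniformly chosen member of its set, which gives unbiasedness. Since $\mathcal F$ is convex, the functions $\bar Y_i-\theta\psi$ range independently over $\mathcal F$, and the computation in (a) applies. ∎

Divide every axis into $K$ equal intervals. The intervals on the dose axes are *levels*, and the resulting $K^{d+M}$ cubes are *cells*. A *$j$-line* is a set of $K$ cells that differ only in the level of dose $j$. Each unit lies on $M$ lines.

For a set $T$ of units, let $w_T$ be the restriction of $w$ to $T$. Let $\partial w_T$ be the vector of its sums over all lines.

**Lemma 1.** *Fix $V$ and $L\ge1$. There are $\kappa,c>0$ such that, for any sequence $K=K_N$, the following holds with probability tending to one. Let a design be $(N,V)$-admissible, and let $B$ be a set of at most $\kappa N$ units. Suppose that*
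$$\Big|\sum_{n\in T}w_n\psi(Z_n)\Big|\le L\|\partial w_T\|_1+\Big(\frac{|T|}{16V}\Big)^{1/2}\|w_T\|_2 \tag{5}$$
*for every $i$ and every $T\subseteq S_i\setminus B$. Then $\mathcal A\ge c/K$.*

**Proof.** Put $\kappa=\{32V(1+LM)^2\}^{-1}$. Choose $\zeta>0$, independent of $K$, so that a unit lies within $\zeta/K$ of the boundary of its cell with probability at most $\kappa/2$. With probability tending to one, at most $\kappa N$ units do so. Add them to $B$ to obtain $B'$, and put $T_i=S_i\setminus B'$. By Cauchy–Schwarz,
$$\beta:=\|w_{B'}\|_1\le(2\kappa V)^{1/2}=\frac1{4(1+LM)} .$$
Summing (5) over the $T_i$, and using (1), $|\psi|\le1$ and Cauchy–Schwarz, gives
$$1-\beta\le L\sum_i\|\partial w_{T_i}\|_1+\tfrac14 .$$

Fix $i$. The $j$-lines correspond to the cubes of the grid in the variables $(x,z_{-j})$. On each such cube, define $f_j$ as the sign of the corresponding entry of $\partial w_{T_i}$, multiplied by
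$$\min\{\zeta/K,\ \text{distance to the boundary of the cube}\}.$$
This function is 1-Lipschitz on each cube and vanishes on the boundaries, so it is 1-Lipschitz. For $f=\sum_jf_j$,
$$\sum_{n\in S_i}w_nf(U_n)\ge\frac\zeta K\Big(\|\partial w_{T_i}\|_1-M\|w_{S_i\cap B'}\|_1\Big).$$
Summing over $i$ yields
$$\mathcal A\ge\frac\zeta K\Big(\frac{3/4-\beta}{L}-M\beta\Big)\ge\frac{\zeta}{2LK}.\qquad∎$$

### B. Proof of Theorem 1(a)

Call a finitely supported real $M$-way array *pure* if all its coordinate line sums vanish. A nonzero pure array is *indecomposable* if its restriction to a nonempty proper subset of its support is never pure.

Let $t$ be the size of the support. Let $v$ be the number of levels used, summed over the $M$ factors. Let $e$ be the number of pairs of levels that occur together in a support point.

Regard levels as vertices colored by factor, and support points as simplices with vertices ordered by color. Up to sign, the coefficients of the simplicial boundary are the line sums. An indecomposable array is therefore a minimal cycle over $\mathbb R$, supported on a balanced complex of dimension $M-1$. For such complexes with $M\ge3$, Oba (2023, Corollary 4.4) proves $2h_2\ge(M-1)h_1$, where $h_1=v-M$ and $h_2=e-(M-1)v+\binom M2$. Equivalently,
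$$2e\ge(M-1)(3v-2M). \tag{6}$$

**Lemma 2.** *Every indecomposable $M$-way array satisfies $t-2\ge c_M(v-M)$.*

For spheres, this is due to Goff, Klee and Novik (2011). We use the standard summation over vertex links, after a splitting step that makes it valid for arbitrary real weights.

**Proof.** For $M=2$, every level used occurs in at least two support points. Hence $t\ge v$, as required.

Let $M\ge3$. Among indecomposable arrays with $t$ support points, choose one with the largest $v$. Its slice at any used level $y$ is a pure $(M-1)$-way array.

Suppose this slice splits into two nonempty pure parts. Move one part to a new level of the same factor. All line sums remain zero. The new array is indecomposable, because merging the two levels again would turn a proper pure restriction into a proper pure restriction of the original array. It uses $v+1$ levels, a contradiction. Thus every slice is indecomposable.

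If the slice at $y$ has $t_y$ points and uses $v_y$ levels, induction gives $t_y\ge2+c_{M-1}(v_y-M+1)$. Since $\sum_yt_y=Mt$ and $\sum_yv_y=2e$, inequality (6) gives
$$Mt\ge2v+c_{M-1}\{2e-(M-1)v\}\ge2v+(2^M-4)(v-M)=2M+(2^M-2)(v-M).\qquad∎$$

**Proof of Theorem 1(a).** A *circuit* is a minimal set of units carrying a nonzero vector $u$ with $\partial u=0$. Lines do not cross covariate cells, so a circuit lies in one covariate cell. It consists either of two units in the same cell, or of units in distinct cells that support an indecomposable array. In both cases, a circuit of $t$ units uses at most $M+(t-2)/c_M$ levels.

For fixed $t$, the probability that $t$ given units form a circuit is therefore at most
$$CK^{d+M+(t-2)/c_M}K^{-(d+M)t}=CK^{-(t-1)D(t)} .$$
Let $B$ be the union of all circuits of size at most $m$. For $\epsilon\in(0,1)$, take $K=\lceil(N/\epsilon)^{1/D(m)}\rceil$. Since $D$ is decreasing,
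$$E|B|\le CN\sum_{t=2}^m\big(NK^{-D(t)}\big)^{t-1}\le C\epsilon N .$$

If $T$ avoids $B$ and $|T|\le m$, the line–unit incidence matrix of $T$ has trivial kernel. After zero rows are deleted, there are only finitely many such matrices. Hence $\|w_T\|_1\le L\|\partial w_T\|_1$ for some $L=L(m,M)$, which implies (5).

By Markov's inequality, $P(|B|>\kappa N)\le C\epsilon/\kappa$. Lemma 1 completes the proof, since $\epsilon$ is arbitrary. ∎

**Proof of Remark 1.** In the proof of Lemma 1, give the lines independent uniform signs, shared by all sets. By Jensen's inequality, the expected absolute contribution of $T_i$ is at least
$$\frac\zeta K\|\partial w_{T_i}\|_\infty\ge\frac{\zeta}{KMm}\|\partial w_{T_i}\|_1 .$$
The same argument, with $L$ replaced by $LMm$, gives a lower bound $c/K$ in expectation, and hence for some choice of signs. ∎

### C. Proof of Theorem 1(b) and (c)

For $T\subseteq P_k$, let $v(T)$ be the number of pairs $(j,s)$ such that $a_j=s$ for some $a\in T$.

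**Lemma 3.** *Every nonempty proper subset $T$ of $P_k$ satisfies $|T|-1\le c_M\{v(T)-M\}$.*

**Proof.** We use $2^b-1\le c_Mb$ for $0\le b\le M-1$, and $2^M-2=c_MM$.

First let $T$ be a proper subset of one cube, with $b$ factors appearing at both levels. Then $v(T)-M=b$. Also, $|T|-1\le2^b-1$ if $b<M$, and $|T|-1\le2^M-2$ if $b=M$. This proves the claim for such sets, and in particular for $k=1$.

For $k>1$, let $a^*=(k-1,\dots,k-1)$, $R=T\cap C_k$ and $T_0=T\setminus R$. We may assume $T_0\ne\emptyset$.

If $R=C_k\setminus\{a^*\}$, then $T_0\cup\{a^*\}$ is a proper subset of $P_{k-1}$. It has $2^M-2$ fewer points and $M$ fewer levels than $T$, so induction applies.

Otherwise, let $b$ be the number of factors for which $R$ uses level $k$. The two facts above give $|R|\le c_Mb$. Since $v(T)\ge v(T_0)+b$, induction applied to $T_0$ finishes the proof. ∎

We also use the following case of the edge-coloring theorem of Pippenger and Spencer (1989), in the form given by Kahn (1996). For every $m$ and $\eta>0$ there is $\Delta_0$ with this property. If $\Delta\ge\Delta_0$, and an $m$-uniform hypergraph has maximum degree at most $\Delta$ and no two edges sharing two vertices, then its edges can be partitioned into at most $(1+\eta)\Delta$ matchings.

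Fix $k$, write $m=m_k$, and let $0<\eta\le1/14$.

**Step 1: Assigning roles.** Let $\omega(s)$ be the periodic sequence $0,1,2,1,0,1,2,1,\dots$, starting at $s=0$. For $a\in P_k$, define an offset $o(a)\in\mathbb R^{d+M}$. Its covariate entries are zero, and its dose entries are
$$2\omega(a_1),\qquad2\omega(a_2+1),\qquad2(a_j\bmod2)\quad(j\ge3).$$
From level $s-1$ to level $s$, each dose entry changes by $\pm2$. The product of the first two signs is $(-1)^{s-1}$, and each remaining sign is $(-1)^{s-1}$. The offsets are therefore oriented.

Partition the unit cube into cubes $b$ of side $h$, with lower corners $u_b$. If $u_b+[0,5h]^{d+M}$ lies in the unit cube, let $\pi_b$ be $h^{d+M}$ times the minimum of $p$ on it. Otherwise let $\pi_b=0$. By continuity, we can fix $h$, independently of $k$, so that $\sum_b\pi_b\ge1-\eta$.

The measure
$$\sum_b\sum_{a\in P_k}\frac{\pi_b}m\,\mathrm{Unif}\big(b+h\,o(a)\big)$$
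has density at most $p$. Using auxiliary randomness, we can thus give each unit independently the label $(b,a)$ with probability $\pi_b/m$, so that given this label it is uniform on $b+h\,o(a)$. Unlabeled units are discarded.

With probability tending to one, each label $(b,a)$ occurs at least $\nu=\lfloor(1-\eta)N\pi_b/m\rfloor$ times. Condition on the labels and keep the first $\nu$ units with each label. There are finitely many $b$, so it suffices to treat one with $\pi_b>0$.

**Step 2: Counting approximate staircases.** Subdivide each cube $b+h\,o(a)$ into $K$ intervals per axis. Choose one unit for each role $a\in P_k$. Call the resulting tuple an *edge* if two requirements hold:

- all its units share their covariate intervals;
- the units with roles $a$ and $a'$ share their $j$th dose interval whenever $a_j=a'_j$.

The requirements among the roles in $T\subseteq P_k$ hold with probability $K^{-\Lambda(T)}$, where
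$$\Lambda(T)=(d+M)(|T|-1)-\{v(T)-M\}.$$
In particular, $\Lambda(P_k)=(m-1)D(m)$. The expected degree of a unit is $\mu=(\nu K^{-D(m)})^{m-1}$. For a large constant $\mu_0$, let $K$ be the largest integer with $\mu\ge\mu_0$. Then $\mu\to\mu_0$ and $K\asymp N^{1/D(m)}$.

Two tuples that agree in exactly the roles $T$ are both edges with probability $K^{-2\Lambda(P_k)+\Lambda(T)}$. The expected number of such ordered pairs of edges through a given unit with role in $T$ is therefore at most
$$\mu^2K^{\Lambda(T)}\nu^{-(|T|-1)}. \tag{7}$$
For $2\le|T|<m$, Lemma 3 gives $\Lambda(T)\le(|T|-1)(d+M-1/c_M)$. Since $d+M-1/c_M<D(m)$, expression (7) tends to zero. For $|T|=1$ it equals $\mu^2$, and for $T=P_k$ it equals $\mu$.

It follows that each degree has variance at most $\mu+o(1)\le2\mu$. Also, the expected number of pairs of distinct edges sharing at least two units is $o(\nu)$.

**Step 3: Packing.** Delete every edge that shares two units with another edge. Also delete every edge through a unit whose original degree exceeds $(1+\eta)\mu$. The variance bound gives
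$$E\big[\deg\cdot\mathbf 1\{\deg>(1+\eta)\mu\}\big]\le\frac2{\eta^2}+\frac2\eta\le\frac4{\eta^2}.$$
For $\mu_0\ge\max(\Delta_0,5m/\eta^3)$, the expected number of remaining edges is thus at least $(1-\eta)\nu\mu$. By the edge-coloring theorem, a maximum matching of the original hypergraph has expected size at least
$$\frac{(1-\eta)\nu}{(1+\eta)^2}\ge(1-3\eta)\nu .$$
Replacing one unit changes this size by at most one, so the Efron–Stein inequality bounds its variance by $O(\nu)$. It therefore exceeds $(1-4\eta)\nu$ with probability tending to one. Combining all $b$ gives disjoint sets covering at least $(1-7\eta)N\ge N/2$ units.

**Step 4: Weights.** In each set, let $\ell_{j,s}$ be the left endpoint of the dose interval shared by the units with $a_j=s$. Let $x$ be the lower corner of the shared covariate cube. By Step 1, these doses are oriented and $G_s\ge h^M$.

The unit with role $a$ is within $1/K$ of $(x,\ell_a)$. Hence the observed sum $G=\sum_a\chi_a\psi$ equals $\sum_sG_s+O(1/K)$, which is at least $kh^M/2$ for large $N$. The weights $\chi_a/(IG)$ satisfy the two equalities in (1). Since $Im\ge N/2$ and $m\le2^Mk$, they are bounded in absolute value by $2^{M+2}/(Nh^M)$. The variance constraint therefore holds with $V=2^{2M+4}h^{-2M}$, which does not depend on $k$.

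For $f\in\mathcal F$, we have $\sum_a\chi_af(x,\ell_a)=0$. Each set thus contributes at most $Mm/(KIG)$ to (2), and $\mathcal A=O(N^{-1/D(m)})$. Replacing the units by the points $(x,\ell_a)$ in the same way gives the comparison with (3).

This proves (c), after rescaling $\eta$. Taking $\eta=1/14$ and using (a) proves (b). ∎

### D. Proof of Theorem 2

**Lower bound.** Let $B$ contain every unit that shares a line with another unit. Then $E|B|\le CN^2K^{-(d+M-1)}$. If $T$ avoids $B$, then $\|\partial w_T\|_1=M\|w_T\|_1$, so (5) holds with $L=1$. Apply Markov's inequality and Lemma 1 with $K=\lceil(N/\epsilon)^{1/(d+M-1)}\rceil$.

**Upper bound.** Retain each unit with probability $p_{\min}/p(U_n)$. The retained units are independent and uniform. Let $\lambda=p_{\min}N/2$. With probability tending to one, there are enough of them to supply an independent $\mathrm{Poisson}(\lambda)$ number of units. We may therefore work with a homogeneous Poisson process.

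For a large constant $q_0$, define
$$r=\Big\lfloor\min\Big\{\Big(\frac m{8M}\Big)^{\frac1{M-1}},\Big(\frac{\lambda}{16Mq_0^{d+M}}\Big)^{\frac1{d+M-1}}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\Big(\frac\lambda{16Mr^{d+M-1}}\Big)^{\frac1{d+M}}\Big\rfloor .$$
Put $K=rq$ and $t=8Mr^{M-1}$. Then $t\le m$ and $q\ge q_0$. Since $K\asymp(Nr)^{1/(d+M)}$, the quantity $1/K$ has the order of the right side of (4). Choose $m_0$ so that $Mr^{M-1}/(r-1)^M\le1/8$ for all large $N$.

Split the levels of each dose into residue classes modulo $q$, each containing $r$ levels. A *block* is the product of a covariate cell and one class for each dose. There are $J=K^dq^M$ blocks, and $Jt\ge cN$ with $c$ independent of $q_0$. The block counts are independent Poisson variables with mean at least $2t$. Each block thus contains at least $t$ units with probability at least $1/2$. When it does, select $t$ of them at random as a matched set.

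In one such set, let $\alpha_n\in\{1,\dots,r\}^M$ be the position of unit $n$ within its block. These positions are independent and uniform. Define
$$g_n=\prod_{j=1}^M\frac{\alpha_{n,j}-(r+1)/2}{r}.$$
Let $H$ be the orthogonal projection in $\mathbb R^t$ onto the span of the line indicators. Its rank is at most $Mr^{M-1}$. Set $u=g-Hg$, so that $\partial u=0$. We claim that $u$ retains a constant fraction of $g$.

Apply an independent uniform permutation to the $r$ positions of each dose. This preserves the distribution of the positions and leaves $H$ unchanged. Averaging $gg^{\mathsf T}$ over the permutations gives the matrix
$$\Gamma_{nn'}=\sigma^{2M}\Big(\frac{-1}{r-1}\Big)^{\#\{j:\ \alpha_{n,j}\ne\alpha_{n',j}\}},\qquad\sigma^2=\frac{r^2-1}{12r^2}\ge\frac1{16}.$$
Its Frobenius norm satisfies $E\|\Gamma\|_F^2=\sigma^{4M}\{t+t(t-1)(r-1)^{-M}\}$. Consequently,
$$E\|Hg\|_2^2=E\,\mathrm{tr}(H\Gamma)\le\sigma^{2M}t\,\Big\{Mr^{M-1}\Big(\frac1t+\frac1{(r-1)^M}\Big)\Big\}^{1/2}\le\frac{\sigma^{2M}t}2 .$$
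Since $E\|g\|_2^2=\sigma^{2M}t$, we obtain $E\|u\|_2^2\ge16^{-M}t/2$. Also, $\|u\|_2^2\le t$ and $\|u\|_1\le t$ always.

By independence and Chebyshev's inequality, the sum of $\|u\|_2^2$ over blocks is at least $cJt$ with probability at least $1-C/J\ge1-C/q_0$. Here $c$ and $C$ depend only on $M$.

At the lower corners of the cells of a block, $\psi$ equals $g$ plus a linear combination of line indicators. Since $\langle u,g\rangle=\|u\|_2^2$, each set satisfies
$$\sum_nu_n\psi(Z_n)\ge\|u\|_2^2-Mt/K .$$
At those corners, any $f\in\mathcal F$ is a linear combination of line indicators, so
$$\Big|\sum_nu_nf(U_n)\Big|\le Mt/K .$$
Divide all weights by the total of $\sum_nu_n\psi(Z_n)$ over the sets, which is at least $cJt/2$ for large $N$. The resulting design has $\sum_nw_n^2\le C/(Jt)\le V_0/N$, with $V_0$ independent of $q_0$. Its aliasing is at most $C/K$.

Since $q_0$ is arbitrary, (4) follows. For $m=N$, the first term in (4) is at most the second, which gives the unrestricted rate. ∎

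### E. Proof of Theorem 3

The quantity $\mathcal A_N^*(m)$ is nonincreasing in $m$, and $V_0$ does not depend on $k$. For $M=2$, the result follows from Theorem 1(b) with arbitrarily large $k$, together with the lower bound in Theorem 2.

For $M=3$, Theorem 1(b) and (4) give the required upper bound on aliasing. Put
$$\rho_0=\max\Big\{\frac2{2d+5},\frac{2+\gamma}{2d+6}\Big\},$$
so that $\rho(\gamma)=\min\{\rho_0,1/(d+2)\}$. In view of Theorem 2, it remains to show that, for each $\delta\in(0,1/2)$, we have $\mathcal A_N^*(m)\ge cN^{-\rho_0-\delta}$ with probability tending to one.

Take $K=\lceil N^{\rho_0+\delta}\rceil\le N$ and $Q=\max(K,m)$. Let $\lambda=p_{\max}NK^{-d-3}$, which bounds the expected count in a cell. Then $\lambda K^{1/2}\le CN^{-5\delta/2}$ and $\lambda m^{1/2}\le N^{-3\delta+o(1)}$. For large $N$, it follows that
$$\lambda Q^{(1+\delta)/2}\le N^{-3\delta/2}. \tag{8}$$

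A line is *private* for a set $T$ of units if it contains exactly one unit of $T$. A nonempty set $T$ is *tight* if it has at most $\delta|T|$ private lines. Let $B$ be the union of all inclusion-minimal tight sets of size at most $m$.

**Step 1: Sets avoiding $B$ satisfy (5).** Let $T$ avoid $B$, with $|T|\le m$. It has no tight subset. Starting from $T_0=T$, obtain $T_{s+1}$ by removing every unit that lies on a private line of $T_s$. We call this *peeling*. Each unit lies on three lines, so $|T_s|\le(1-\delta/3)^s|T|$.

The weight of a removed unit is the sum on its private line. Hence
$$\|w_{T_s\setminus T_{s+1}}\|_1\le\|\partial w_{T_s}\|_1,\qquad\|\partial w_{T_{s+1}}\|_1\le4\|\partial w_{T_s}\|_1 .$$
After $s$ rounds,
$$\|w_T\|_1\le4^s\|\partial w_T\|_1+\{(1-\delta/3)^s|T|\}^{1/2}\|w_T\|_2 .$$
A fixed $s$ with $(1-\delta/3)^s\le1/(16V)$ gives (5), with $L=4^s$. By Lemma 1, it now suffices to prove $E|B|=o(N)$.

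**Step 2: Structure of minimal tight sets.** Tight sets with at most two units are exactly the pairs in one cell. Let $T$ be any other minimal tight set, and let $t=|T|\ge3$. Its units occupy distinct cells. It is connected through shared lines, since otherwise one component would be tight. In particular, it lies in one covariate cell.

Regard its units as triangles, its levels as vertices, and its occupied lines as edges. Let there be $v$ vertices and $e$ edges. Tightness gives $2e\le3t+\delta t$.

Delete one triangle to obtain $T'$, and put $t'=t-1$. Every nonempty subset of $T'$ has a private edge, so the boundaries of its triangles are linearly independent. They lie in the cycle space of a connected graph, which has dimension $e-v+1$. Thus $t-1\le e-v+1$, and
$$v\le\frac{(1+\delta)t}2+2. \tag{9}$$

The set $T'$ has at most $\delta t+3$ private edges. It peels completely in at most $R=\lceil C\log N\rceil$ rounds, where $C$ depends on $\delta$.

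Call an ordering of $T'$ *valid* if every triangle has an edge that belongs to no earlier triangle. Listing the peeling rounds in reverse, with any order within each round, gives a valid ordering. Since a multinomial coefficient with $R$ parts is at most $R^{t'}$, there are at least $t'!/R^{t'}$ valid orderings.

**Step 3: Counting the possible sets $T'$.** Fix the vertex set of $T'$, and the number $d_y\ge1$ of its triangles at each vertex $y$. These numbers sum to $3t'$, so there are at most $8^{t'}$ choices for them. Put
$$a_y=d_y/\sqrt{t'},\qquad g(xy)=\min\{1,\sqrt{a_xa_y}\}.$$
Then $\sum_ya_y=3\sqrt{t'}$ and $t'^{-1/2}\le g\le1$.

Consider an initial segment of a valid ordering of any set $T'$ with these data. Call an edge *old* if it already occurs, and *new* otherwise. Give a possible next triangle the score
$$\prod_{\text{new edges}}g\ \cdot\prod_{\text{old edges}}g^{-1}.$$
We claim that the scores of all possible next triangles sum to at most $48t'^{3/2}$.

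Call an old edge $xy$ *light* if $a_xa_y<1$. A light edge contributes $(a_xa_y)^{-1/2}$ to the score. Any other edge contributes at most $(a_xa_y)^{1/2}$. The next triangle $xyz$ has a new edge, so there are three cases.

- It has no light edge. The score is at most $a_xa_ya_z$, and these scores total at most $27t'^{3/2}$.
- Its only light edge is $xy$. The score is at most $a_z$. There are at most $3t'$ old edges, so the total is at most $9t'^{3/2}$.
- It has two light edges, meeting at $z$. The score is at most $1/a_z$. At most $2d_z$ old edges meet $z$, so the total is at most $\sum_z4d_z^2/a_z=12t'^{3/2}$.

This proves the claim. Multiplying the scores along an ordering, and summing over all valid orderings of all such $T'$, therefore gives at most $(48t'^{3/2})^{t'}$.

For a single ordering, an edge belonging to $j$ triangles contributes $g^{2-j}$ to the product. This is at least one unless the edge is private. The product is thus at least $t^{-(\delta t+3)/2}$.

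Dividing by this bound and by the number of valid orderings shows that a given vertex set supports at most
$$8^{t'}\,\frac{(48t'^{3/2})^{t'}R^{t'}}{t'!}\;t^{(\delta t+3)/2}\le t^{3/2}(CR)^t\,t^{(1+\delta)t/2} \tag{10}$$
sets $T'$.

**Step 4: The first moment.** The vertex set is a subset of the $3K$ levels, with size bounded by (9). We use $\sum_{i\le s}\binom{3K}i\le(3\mathrm eK/s)^s$ for $1\le s\le3K$.

If $t\le K$, there are at most $C^tK^2(K/t)^{(1+\delta)t/2}$ vertex sets. If $t>K$, there are at most $8^K\le8^t$. The deleted triangle and the covariate cell have at most $K^{d+3}$ choices. Together with (10), this bounds the number of possible cell patterns for $T$ by
$$N^{d+7}\big(C\log N\cdot Q^{(1+\delta)/2}\big)^t .$$
The expected number of sets of units occupying a given pattern is at most $\lambda^t$. By (8), for large $N$ the minimal tight sets of size $t$ contribute at most $N^{d+8-\delta t}$ to $E|B|$, uniformly over $3\le t\le m$. The sum over $t>(d+9)/\delta$ is $o(1)$.

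For the finitely many remaining sizes, (9) gives $v\le3+(1+\delta)(t-1)/2$. This also holds for a pair in one cell. By (8), size $t$ contributes at most
$$CK^{d+3+(1+\delta)(t-1)/2}\lambda^t\le CN\big(\lambda K^{(1+\delta)/2}\big)^{t-1}=o(N).$$
Hence $E|B|=o(N)$, which completes the proof. ∎

### F. Proof of Theorem 4

Call four units a *rectangle* if they share a covariate cell and occupy all four combinations of two levels of each dose. Within a covariate cell, cells are edges of a bipartite graph on the levels. The only circuit on at most four distinct cells is therefore a rectangle.

Suppose $|T|\le4$ and $T$ is not a rectangle. Sum the weights within cells to obtain $\bar w$. As in Appendix B, $\|\bar w\|_1\le L\|\partial w_T\|_1$ for a constant $L$. Since $\psi$ varies by at most $2/K$ on a cell,
$$\Big|\sum_{n\in T}w_n\psi(Z_n)\Big|\le L\|\partial w_T\|_1+\frac2K|T|^{1/2}\|w_T\|_2 .$$
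Thus (5) holds once $K\ge8\sqrt V$. It suffices to find a small set $B$ that meets every rectangle formed by two first-stage pairs.

Condition on all $(X_n,Z_{n,1})$ and on the pairing. The second doses remain independent, with densities at most $p_{\max}/p_{\min}$. In a rectangle, the four second doses fall into two couples, each sharing a level. Two given pairs therefore form a rectangle with conditional probability at most $C/K^2$.

For the first bound, let $B$ be the union of all such rectangles. The two pairs must share a covariate cell. The expected number of couples of units sharing a covariate cell is at most $CN^2K^{-d}$, so $E|B|\le CN^2K^{-d-2}$. Apply Markov's inequality and Lemma 1 with $K=\lceil(N/\epsilon)^{1/(d+2)}\rceil$.

For the second bound, take $K=\lceil(N/\epsilon)^{1/(d+3)}\rceil$ with $\epsilon<1$. Put the $o_P(N)$ exceptional pairs in $B$. The members of every other pair have different levels of the first dose. If two such pairs form a rectangle, a unit from one must share both its covariate cell and its first-dose level with a unit from the other.

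The expected number of such couples is at most $CN^2K^{-d-1}$. The expected number of these rectangles is therefore at most $CN^2K^{-d-3}\le C\epsilon N$. Add them to $B$, and apply Markov's inequality and Lemma 1. ∎
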